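\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\providecommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ELP}{E_{\text{LP-MRF}}}
\DeclareMathOperator{\size}{size}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}


\begin{document}
\title{Size Limits of Compact Relaxations for MAP Inference in Grid MRFs with Piecewise Linear Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zach and H\"ane showed that the standard linear programming (LP) relaxation of
a pairwise MRF with $L$ labels can be written with about $4KL$ inequalities
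per edge, if the prior is a piecewise linear function of the label difference
with $K$ segments. We study how much smaller such a program can be. We allow
every LP that is at least as tight as the standard one and whose feasible set
does not depend on the unary potentials. For every $\varepsilon>0$, $K\ge3$
and $L\ge K^{C(\varepsilon)}$ we give a piecewise constant prior with $K$
segments for which every such LP, on every 4-connected grid, needs
$(1-\varepsilon)(K-2)L$ inequalities per edge. Hence the order $KL$ is optimal
in this range. We also give an equivalent reformulation with
$KL+O(\sqrt{K}L)$ inequalities per edge for every piecewise constant prior.
For $K\to\infty$ and $K=L^{o(1)}$ the optimal worst-case size for piecewise
constant priors is therefore $(1+o(1))KL$, and for general piecewise linear
priors the known construction can be improved by a factor of at most $4+o(1)$.
\end{abstract}

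\section{Introduction}

Many labeling tasks in computer vision are posed as maximum a-posteriori (MAP)
inference in a pairwise Markov random field (MRF) on the pixel grid, and are
solved approximately through a linear programming (LP)
relaxation~\cite{chekuri,werner,wainwright}. With $L$ labels this relaxation
has $L^2$ unknowns per edge, so memory becomes the limiting resource when the
labels discretize an intensity or a depth. Zach and H\"ane~\cite{zach} showed
that much less is needed if the smoothness prior is a piecewise linear function
of the label difference. For $K$ segments their equivalent program has $2KL$
non-negative unknowns and $2L(K+1)+K$ constraints per edge.

That construction makes a private copy of the node variables for every segment
and every edge. One may suspect that this is wasteful. The prior has only
$O(K)$ parameters, it is invariant under shifts of the labels, and it is the
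same on all edges. Auxiliary unknowns could be shared between segments, between
labels or between edges, and a size such as $O(L\log K)$ per edge is not
excluded by counting dimensions. We show that no such sharing is possible in
the worst case, provided that $L$ is at least a sufficiently large power of
$K$. The hard priors are simple: they round the label difference up to the next
element of a given set. Our lower bound has leading constant one. A new
reformulation attains this constant for all piecewise constant priors as $K$
grows, with a quarter of the inequalities used in~\cite{zach}.

Lower bounds for linear programs with arbitrary auxiliary unknowns go back to
Yannakakis~\cite{yannakakis}. We use two standard tools of that theory, fooling
sets and fractional rectangle covers~\cite{kkn,fkpt} (see~\cite{pelleriti} for
a recent application of the latter). The closest earlier work we know is by
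Aprile et al.~\cite{aprile} on stable set polytopes of bipartite graphs, which
correspond to a single MRF edge with an unstructured hard constraint. They
prove a lower bound of $\Omega(N\log N)$ for certain graphs with $N$ vertices,
and they show that one inequality per graph edge is necessary for 3-regular
graphs without four-cycles. We need a statement of the second kind for
polynomially large degree. Moreover, our graphs are shift invariant and hence
full of six-cycles. For formulations by a network, bounds of this kind follow
from Nechiporuk's classical argument (see~\cite{jukna}), which does not apply
to general linear programs. Finally, a bound for one edge does not
automatically add up over a grid, since the size of linear formulations is not
even additive over Cartesian products (see~\cite{liu}, and the counterexample
by Shitov discussed there). Our bound applies to the program for the whole
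grid.

Section~\ref{sec:background} fixes the notation and the class of programs, and
Section~\ref{sec:main} states the main result. The lower bound has two
ingredients: a reduction to monotone Boolean functions on the labels
(Section~\ref{sec:tests}), and a random truncation of these functions that
permits polynomially many segments (Section~\ref{sec:poly}). The smaller
reformulation is described in Section~\ref{sec:upper}. In
Section~\ref{sec:convex} we extend the lower bound for an explicit prior to
convex programs with small nonlinear terms.

\section{Background}
\label{sec:background}

\subsection{Notations}

A \emph{grid} $\cG=(\mathcal V,\cE)$ has a rectangle in $\ZZ^2$ with at least
two points as its node set. Its edges are the pairs $(s,t)$ of nodes with
$t-s\in\{(1,0),(0,1)\}$. Chains and a single edge are special cases. The label
set is $\cL=\{0,\dots,L-1\}$.

A \emph{prior} assigns a cost $\vartheta^h$ to each integer $h$ with $|h|<L$.
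It is piecewise linear (piecewise constant) with $K$ segments if this range is
partitioned into $K$ non-empty intervals of integers, on each of which
$\vartheta$ is affine (constant). In particular $K<2L$. The
\emph{breakpoints} are the right end points of all segments but the last.

In $\ZZ^n$ we write $e_k$ for the unit vectors, $\|\cdot\|$ for the
$\ell_1$-norm and $\le$ for the componentwise order. A \emph{step} $(u,k)$
leads from $u\in\ZZ^n$ to $u+e_k$. Thus the edges of a grid are steps in
$\ZZ^2$. A function with values in $\{0,1\}$ \emph{cuts} a step, or any other
ordered pair, if it is 0 at the tail and 1 at the head. The bracket $[\cdot]$
is 1 if the enclosed statement holds and 0 otherwise.

\subsection{Relaxations and Their Size}

Given unary potentials $\theta$, the energy of a labeling
$\Lambda:\mathcal V\to\cL$ is
\[
  E_\theta(\Lambda)=\sum_s\theta_s^{\Lambda(s)}
  +\sum_{(s,t)\in\cE}\vartheta^{\Lambda(t)-\Lambda(s)},
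\]
and the standard relaxation minimizes
\begin{align}
  \ELP(x)&=\sum_{s,i}\theta_s^ix_s^i
  +\sum_{(s,t)\in\cE}\sum_{i,j}\vartheta^{j-i}x_{st}^{ij}\label{eq:lp}\\
  \text{s.t. }&\ x_s^i=\sum_jx_{st}^{ij},\qquad x_t^j=\sum_ix_{st}^{ij},\qquad
  \sum_ix_s^i=1,\qquad x_{st}^{ij}\ge0.\nonumber
\end{align}

We use the usual model for lower bounds on relaxations~\cite{clrs,bpz}. Fix
$\cG$ and $\vartheta$. An \emph{admissible relaxation} consists of a convex set
$Q$ in some $\RR^N$, a point $w_\Lambda\in Q$ for each labeling, and an affine
function $F_\theta$ for each choice of unary potentials, such that
\begin{equation}
  F_\theta(w_\Lambda)=E_\theta(\Lambda)\quad\text{for all }\Lambda,
  \qquad\text{and}\qquad
  \inf_{w\in Q}F_\theta(w)\ge\min\ELP.
  \label{eq:admissible}
\end{equation}
Except in Section~\ref{sec:convex} the set $Q$ is a polyhedron. We count its
inequalities, including bounds on single unknowns. Unknowns and equations are
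free. Let $\size(\cG,\vartheta)$ be the least number of inequalities of an
admissible relaxation, divided by $|\cE|$.

The set $Q$ may depend on the prior and on the grid in any way, and it need not
decompose over the edges. The essential restriction is that the unary
potentials enter only the objective. Eq.~\ref{eq:lp}, its tightenings by
additional valid constraints, and the linear reformulations in~\cite{zach} are
all admissible. The program behind Theorem~1 of~\cite{zach} has $2KL$ sign
constraints and at most $2L(K+1)+K$ other constraints per edge, so
\begin{equation}
  \size(\cG,\vartheta)\le4KL+2L+K
  \label{eq:zh}
\end{equation}
for every piecewise linear prior with $K$ segments.

\section{The Main Result}
\label{sec:main}

We state the result here and derive it from two propositions, which are proved
in Sections~\ref{sec:poly} and~\ref{sec:upper}.

\begin{theorem}
\label{thm:main}
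\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is a constant
  $C=O(\varepsilon^{-3}\log(2/\varepsilon))$ with the following property. For
  all $K\ge3$ and $L\ge K^C$ there is a non-decreasing, piecewise constant
  prior $\vartheta$ with $K$ segments such that, for every grid $\cG$,
  \[
    \size(\cG,\vartheta)\ge(1-\varepsilon)(K-2)L.
  \]
\item[(b)] For every piecewise constant prior with $K$ segments and every grid,
  Eq.~\ref{eq:lp} has an equivalent admissible reformulation with
  $KL+O(\sqrt KL)$ non-negative unknowns and $O(\sqrt KL)$ equations per edge,
  and with no further inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Proposition~\ref{prop:upper}. For (a) put $n=K-2$,
$\delta=\varepsilon/2$ and $T=\lceil4/\varepsilon\rceil$. Let
$B=O(\varepsilon^{-3}\log(2/\varepsilon))$ be the integer that
Proposition~\ref{prop:poly} provides for $\delta$ and $T$, and set
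$C=2B+\lceil\log_2(4T)\rceil$. Then $L\ge4TK^{2B}$.

Draw $h_1,\dots,h_n$ independently and uniformly from the integers in
$[L/T,2L/T]$, of which there are at least $L/(2T)$. For a fixed non-zero
$z\in\ZZ^n$ the probability of $\sum_kz_kh_k=0$ is at most $2T/L$. There are at
most $(2n+1)^B\le K^{2B}$ vectors with $\|z\|\le B$. So with probability at
least $1/2$ no such relation holds, and then the $h_k$ are also distinct. The
staircase prior of $\{h_1,\dots,h_n\}$ (Eq.~\ref{eq:stair} below) is
non-decreasing and has $K$ segments. Proposition~\ref{prop:poly} gives
\[
  \size(\cG,\vartheta)\ge(1-\delta)\sum_k(L-h_k)
  \ge(1-\delta)(1-2/T)\,nL\ge(1-\varepsilon)\,nL.\qedhere
\]
\end{proof}

Together with Eq.~\ref{eq:zh}, part (a) for $\varepsilon=1/2$ shows that the
worst-case size for piecewise linear priors is $\Theta(KL)$ whenever
$3\le K\le L^c$, for an absolute constant $c>0$. Letting $\varepsilon$ tend to
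zero gives the following.

\begin{corollary}
Let $K\to\infty$ and $\log K/\log L\to0$. Uniformly over all grids, the
maximum of $\size(\cG,\vartheta)$ over piecewise constant priors with $K$
segments is $(1+o(1))KL$. The maximum over piecewise linear priors with $K$
segments lies between $(1-o(1))KL$ and $(4+o(1))KL$.
\end{corollary}

\begin{remark}
In~\cite{zach} the size of a program is described by its numbers of primal and
dual unknowns, and bounds on single unknowns are not counted as constraints. If
each unknown has at most one bound, then the sum of these two numbers is at
least our count of inequalities, so (a) applies to it. For the program in (b)
this sum is $KL+O(\sqrt KL)$.
\end{remark}

\begin{remark}
The lower bound also holds for the symmetric prior $h\mapsto\vartheta^{|h|}$,
because the proof uses only Eq.~\ref{eq:touch} below. This prior has $2K-1$
segments, but it is a minimum of only $K$ constant functions with bounded
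domains, which is the representation used in~\cite{zach}.
\end{remark}

\section{Staircase Priors and Monotone Tests}
\label{sec:tests}

Let $H=\{h_1,\dots,h_n\}\subseteq\{1,\dots,L-1\}$. The \emph{staircase prior}
of $H$ is
\begin{equation}
  \vartheta^h\defeq\min\big\{p\in\{0\}\cup H\cup\{L\}:\ p\ge h\big\}.
  \label{eq:stair}
\end{equation}
It has at most $n+2$ segments and satisfies
\begin{equation}
  \vartheta^h-h=0\quad\text{for }h\in H\cup\{0\},\qquad
  \vartheta^h-h\ge1\quad\text{otherwise.}
  \label{eq:touch}
\end{equation}
In this section we reduce lower bounds for such a prior to a combinatorial
statement about $H$.

\subsection{Separating the Steps of a Lattice}

For a step $(u,k)$ in $\ZZ^n$ define
\begin{equation}
  \phi_{u,k}(z)\defeq[\,z_c\ge u_c\text{ for all }c<k\,]\cdot
  [\,z_c>u_c\text{ for some }c\ge k\,].
  \label{eq:phi}
\end{equation}
This function is non-decreasing in $z$ and cuts $(u,k)$. The next lemma says
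that these functions form a fooling set. It plays the role of the construction
for degree three in~\cite[Theorem~4]{aprile}. We will apply it both to the
pixel grid and to the labels.

\begin{lemma}
\label{lem:steps}
If $\phi_{u,k}$ cuts $(u',k')$ and $\phi_{u',k'}$ cuts $(u,k)$, then
$(u,k)=(u',k')$.
\end{lemma}

\begin{proof}
Assume $k\le k'$. The step $(u',k')$ does not change the first factor of
$\phi_{u,k}$. Since the step is cut, at $u'$ the first factor is 1 and the
second is 0:
\begin{equation}
  u'_c\ge u_c\quad(c<k),\qquad u'_c\le u_c\quad(c\ge k).
  \label{eq:orthant}
\end{equation}
If $k=k'$, the same holds with $u$ and $u'$ exchanged, so $u=u'$. If $k<k'$,
the step $(u,k)$ does not change the second factor of $\phi_{u',k'}$, and must
raise the first one from 0 to 1. This requires $u_k<u'_k$, which contradicts
Eq.~\ref{eq:orthant}.
\end{proof}

\subsection{From Tests to Inequalities}
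\label{sec:reduction}

Fix a non-empty set of labels $\cL'\subseteq\cL$. An \emph{arc} is a pair
$(i,j)$ of labels in $\cL'$ with $j-i\in H$, and $\cA$ is the set of arcs. A
\emph{test} is a function $g:\cL'\to\{0,1\}$ with $g(i)\le g(j)$ for all arcs
$(i,j)$. Let $g^-$ and $g^+$ be the extensions of $g$ to $\cL$ by the values 0
and 1, respectively.

For a grid edge $f=(s,t)$ and a test $g$ consider the energy
\begin{equation}
  E_{f,g}(\Lambda)\defeq g^+(\Lambda(t))-g^-(\Lambda(s))
  +\sum_{(s',t')\in\cE}\Big(\vartheta^{\Lambda(t')-\Lambda(s')}
  -\Lambda(t')+\Lambda(s')\Big).
  \label{eq:testenergy}
\end{equation}
All terms other than the prior are unary, so $E_{f,g}=E_\theta$ for some
$\theta$. By the marginalization constraints, the corresponding objective in
Eq.~\ref{eq:lp} can be written in the edge variables alone. Their coefficients
are $\vartheta^{j-i}-(j-i)\ge0$ on edges other than $f$, and
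\[
  \vartheta^{j-i}-(j-i)+g^+(j)-g^-(i)
\]
on $f$. By Eq.~\ref{eq:touch} this number could be negative only if
$i,j\in\cL'$, $j-i\in H\cup\{0\}$ and $g(i)>g(j)$, which is impossible for a
test. Hence $\min\ELP\ge0$. In any admissible relaxation the objective
$F_{f,g}$ that belongs to $E_{f,g}$ therefore satisfies
\begin{equation}
  F_{f,g}\ge0\text{ on }Q,\qquad F_{f,g}(w_0)=0,
  \label{eq:nonneg}
\end{equation}
where $w_0$ is the point of a fixed constant labeling with value in $\cL'$.

We evaluate these objectives on labelings with two labels. For a grid edge $f'$
let $\phi_{f'}$ be the function in Eq.~\ref{eq:phi} for $n=2$. For an arc
$a'=(i,j)$, assign label $i$ to the nodes with $\phi_{f'}=0$ and label $j$ to
all other nodes. Let $w_{f',a'}\in Q$ be the point of this labeling. Since
$\phi_{f'}$ is non-decreasing, the label difference along each edge is 0 or
$j-i$. So the sum in Eq.~\ref{eq:testenergy} vanishes, and
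\begin{equation}
  F_{f,g}(w_{f',a'})=[\,\phi_{f'}\text{ cuts }f\,]\cdot[\,g\text{ cuts }a'\,].
  \label{eq:product}
\end{equation}
This product form is the reason why the lower bound adds up over the grid
without loss.

\begin{lemma}
\label{lem:reduction}
Let $\vartheta$ satisfy Eq.~\ref{eq:touch}. Suppose that for each arc $a$ there
is a random test $g_a$ that cuts $a$ with probability at least $1-\delta$, and
that
\begin{equation}
  \sum_{a\in R}\Pr[\,g_a\text{ cuts every arc in }R\,]\le1
  \qquad\text{for all }R\subseteq\cA.
  \label{eq:cover}
\end{equation}
Then $\size(\cG,\vartheta)\ge(1-\delta)|\cA|$ for every grid $\cG$.
\end{lemma}

\begin{proof}
Let $Q$ be given by equations and by inequalities $\sigma_r(w)\ge0$,
$r=1,\dots,M$. Put $S_r=\{(f,a)\in\cE\times\cA:\sigma_r(w_{f,a})>0\}$. Say that
$r$ \emph{serves} $(f,a,g)$ if $(f,a)\in S_r$ and if, for all $(f',a')\in S_r$,
the function $\phi_{f'}$ cuts $f$ and the test $g$ cuts $a'$.

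Every triple $(f,a,g)$ in which $g$ cuts $a$ is served. Indeed, by
Eq.~\ref{eq:nonneg} and Farkas' lemma we have
$F_{f,g}=\mu_0+\sum_r\mu_r\sigma_r$ on $Q$ with non-negative coefficients, and
evaluation at $w_0$ gives $\mu_0=0$. Since $F_{f,g}(w_{f,a})=1$, there is an
$r$ with $\mu_r>0$ and $(f,a)\in S_r$. Then $F_{f,g}(w_{f',a'})>0$ for all
$(f',a')\in S_r$, so $r$ serves the triple by Eq.~\ref{eq:product}.

By Lemma~\ref{lem:steps}, all triples served by a fixed $r$ have the same grid
edge $f$. Eq.~\ref{eq:cover} for $R=\{a:(f,a)\in S_r\}$ therefore bounds the
inner sum below by one, and
\[
  (1-\delta)|\cA||\cE|\le\sum_{r=1}^M\ \sum_{f,a}
  \Pr[\,r\text{ serves }(f,a,g_a)\,]\le M.\qedhere
\]
\end{proof}

\subsection{An Explicit Prior}
\label{sec:explicit}

If $L$ is very large in terms of $n$, the labels contain a large box of $\ZZ^n$
and no randomness is needed.

\begin{proposition}
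\label{prop:explicit}
Let $L=m^n$ with $m\ge3$, and let $\vartheta$ be the staircase prior of
$H=\{1,m,\dots,m^{n-1}\}$, which rounds positive differences up to a power of
$m$. For every grid $\cG$,
\[
  \size(\cG,\vartheta)\ge n(m-2)(m-1)^{n-1}\ge\Big(1-\frac{n+1}{m}\Big)nL.
\]
\end{proposition}

\begin{proof}
Identify a label with its vector of digits in base $m$, and let
$\cL'=\{0,\dots,m-2\}^n$. Adding an element of $H$ to a label in $\cL'$ causes
no carry. So the arcs are exactly the $n(m-2)(m-1)^{n-1}$ steps inside this
box. For $a=(u,k)$ take $g_a=\phi_{u,k}$. By Lemma~\ref{lem:steps} at most one
term in Eq.~\ref{eq:cover} is non-zero, and Lemma~\ref{lem:reduction} applies
with $\delta=0$.
\end{proof}

\section{Polynomially Many Breakpoints}
\label{sec:poly}

Proposition~\ref{prop:explicit} requires $L$ to be at least exponential in $n$.
If $L$ is only polynomial in $n$, the labels can resemble $\ZZ^n$ only within a
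bounded distance. The tests must then be truncated, and a truncated test cuts
many additional arcs at its outer boundary. We show that a suitable random
truncation nevertheless satisfies Eq.~\ref{eq:cover}.

Call $H$ \emph{$B$-independent} if $\sum_kz_kh_k\ne0$ for all $z\in\ZZ^n$ with
$0<\|z\|\le B$.

\begin{proposition}
\label{prop:poly}
For every $\delta\in(0,1)$ and every integer $T\ge1$ there is an integer
$B\ge2$ with $B=O(T\delta^{-2}\log(2T/\delta))$ such that the following holds.
If $H\subseteq[L/T,L-1]$ is $B$-independent and $\vartheta$ satisfies
Eq.~\ref{eq:touch}, then for every grid $\cG$
\[
  \size(\cG,\vartheta)\ge(1-\delta)\sum_{h\in H}(L-h).
\]
\end{proposition}

Throughout this section let $\ell=\lceil4T/\delta\rceil$ and $\kappa=2\ell+T$.
Let $\rho\ge2\ell$ be the least integer such that
\begin{equation}
  (\omega+1)^\kappa\le e^{\delta\omega/8}\qquad\text{for all }\omega\ge\rho,
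  \label{eq:rho}
\end{equation}
and put $B=3(\rho+T)+1$. We have $\rho=O((\kappa/\delta)\log(\kappa/\delta))$,
which gives the stated bound on $B$. None of these numbers depends on $n$ or
$L$.

\subsection{Random Walls}

For $c\in\{1,\dots,n\}$ and $p\in\ZZ$, the \emph{wall} $(c,p)$ separates its
lower side $\{z_c\le p\}$ from its upper side $\{z_c>p\}$. Two points
$u,u'\in\ZZ^n$ are separated by exactly $\|u-u'\|$ walls. We declare each wall
\emph{closed} with probability $\delta$, independently of the others.

Call a finite set $X\subseteq\ZZ^n$ \emph{nearly equilateral} if all distances
between distinct points of $X$ lie in $[\rho,\rho+T]$. Such sets can be
arbitrarily large as $n$ grows, but a large one is likely to be crossed by many
closed walls.

\begin{lemma}
\label{lem:walls}
Let $X\ne\emptyset$ be nearly equilateral. The probability that every two
points of $X$ are separated by at most $2T$ closed walls is at most $1/|X|$.
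\end{lemma}

\begin{proof}
We may assume $|X|\ge2$. Fix $u^0\in X$, and let $\Delta(u)$ be the set of
walls that separate $u$ from $u^0$. The symmetric difference of $\Delta(u)$ and
$\Delta(u')$ has $\|u-u'\|$ elements.

Start with $\Omega=\emptyset$. As long as some $u\in X$ has
$|\Delta(u)\setminus\Omega|\ge\ell$, call $\Delta(u)\setminus\Omega$ a
\emph{group} and add it to $\Omega$. Let $\omega$ be the final size of
$\Omega$. The first group exists and has at least $\rho$ walls, so
$\omega\ge\rho$.

In the event under consideration every group contains at most $2T$ closed
walls. For a group of size $N\ge\ell$ we have $2T\le\delta N/2$, so by
Chernoff's bound this has probability at most $e^{-\delta N/8}$. The groups are
disjoint, hence the event has probability at most $e^{-\delta\omega/8}$.

It remains to bound $|X|$. Let $\xi_u\in\{0,1\}^\Omega$ be the indicator vector
of $\Delta(u)\cap\Omega$. Each $\Delta(u)$ has at most $\ell-1$ walls outside
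$\Omega$. For $u\ne u'$ the Hamming distance $d(\xi_u,\xi_{u'})$ therefore lies
in
\[
  D=\{\rho-2\ell+2,\dots,\rho+T\},
\]
a set of at most $\kappa$ positive integers. We now use the polynomial proof of
Delsarte's bound for codes with few distances~\cite{delsarte}. On
$\{0,1\}^\Omega$ the function $d(\cdot,\xi_u)$ is affine, so
\[
  P_u(\xi)=\prod_{q\in D}\big(d(\xi,\xi_u)-q\big)
\]
is a polynomial of degree at most $\kappa$. It is non-zero at $\xi_u$ and zero
at $\xi_{u'}$ for $u'\ne u$. The functions $P_u$ are thus linearly independent,
and $|X|\le\sum_{i\le\kappa}\binom{\omega}{i}\le(\omega+1)^\kappa$. By
Eq.~\ref{eq:rho} we obtain $e^{-\delta\omega/8}\le1/|X|$.
\end{proof}

\subsection{Truncated Tests}

Assume the hypotheses of Proposition~\ref{prop:poly} and take $\cL'=\cL$, so
that $|\cA|=\sum_{h\in H}(L-h)$. A \emph{chart} is a map $\pi:\ZZ^n\to\ZZ$ of
the form $\pi(z)=i_0+\sum_cz_ch_c$ with $i_0\in\ZZ$.

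For an arc $a=(i,i+h_k)$ choose a chart $\pi$ and a point $u$ with $\pi(u)=i$.
Call $z\in\ZZ^n$ a \emph{seed} of $(u,k)$ if
\begin{equation}
  \phi_{u,k}(z)=0,\qquad\|z-u\|\le\rho,\qquad\pi(z)<L,\qquad
  \text{and no closed wall separates $z$ from $u$.}
  \label{eq:seed}
\end{equation}
Call the step $(u,k)$ \emph{blocked} if the wall between $u$ and $u+e_k$ is
closed. In that case let $g_a$ be the constant 1. Otherwise define, for
$j\in\cL$,
\begin{equation}
  g_a(j)=0\quad\Longleftrightarrow\quad
  j=\pi(z')\text{ for some seed $z$ and some }z'\le z.
  \label{eq:ga}
\end{equation}
If $g_a(j+h_c)=0$, then replacing $z'$ by $z'-e_c$ shows $g_a(j)=0$. So $g_a$
is a test. The distribution of the closed walls is invariant under
translations. Hence the distribution of $g_a$ does not depend on the choice of
$\pi$ and $u$.

In Eq.~\ref{eq:ga} we have $\pi(z)-\pi(z')<L$. Since all $h_c\ge L/T$, this
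implies
\begin{equation}
  \|z-z'\|\le T\qquad\text{and}\qquad\|z'-u\|\le\rho+T.
  \label{eq:depth}
\end{equation}

\begin{lemma}
\label{lem:local}
Let $(u,k)$ be unblocked, and let $u'$ satisfy $\pi(u')\in\cL$,
$\|u'-u\|\le2(\rho+T)+1$ and $g_a(\pi(u'))=0$. Then
\begin{enumerate}
\item[(i)] $\phi_{u,k}(u')=0$ and $\|u'-u\|\le\rho+T$;
\item[(ii)] at most $T$ closed walls separate $u'$ from $u$, and $u'$ is on the
  lower side of each of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $z'\le z$ as in Eq.~\ref{eq:ga} for $j=\pi(u')$. By Eq.~\ref{eq:depth} we
have $\|u'-z'\|\le B$, and $B$-independence gives $u'=z'$. Now (i) follows from
Eq.~\ref{eq:depth} and the monotonicity of $\phi_{u,k}$. A closed wall that
separates $u'$ from $u$ also separates $u'$ from the seed $z$. Since $u'\le z$
and $\|z-u'\|\le T$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
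We verify the hypotheses of Lemma~\ref{lem:reduction}. With probability
$1-\delta$ the step $(u,k)$ is unblocked. Then $g_a(\pi(u))=0$ because $u$ is a
seed, and $g_a(\pi(u+e_k))=1$ by Lemma~\ref{lem:local}(i). So $g_a$ cuts $a$.

Now fix $R\subseteq\cA$. We may assume that the term of some $a_0\in R$ in
Eq.~\ref{eq:cover} is positive. Let $\pi$ be the chart that maps 0 to the tail
of $a_0$. By Eq.~\ref{eq:depth}, the tail of every arc in $R$ equals $\pi(u)$
for some $u$ with $\|u\|\le\rho+T$, and this $u$ is unique by $B$-independence.
We can thus regard $R$ as a set of steps in $\ZZ^n$ whose tails have pairwise
distance at most $2(\rho+T)$.

Construct all tests $g_a$, $a\in R$, from this chart and from one common set of
closed walls. This leaves their individual distributions unchanged. Call
$a\in R$ a \emph{survivor} if $g_a$ cuts every arc in $R$. Survivors are
unblocked, and the left side of Eq.~\ref{eq:cover} is their expected number.

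We claim that two distinct survivors $a=(u,k)$ and $a'=(u',k')$ satisfy
\begin{equation}
  \rho\le\|u-u'\|\le\rho+T.
  \label{eq:survivors}
\end{equation}
The upper bound is Lemma~\ref{lem:local}(i). By Lemma~\ref{lem:local}(ii),
applied to both survivors, a closed wall between $u$ and $u'$ would have both
points on its lower side. So there is no such wall. By Lemma~\ref{lem:steps} we
may assume that $\phi_{u,k}$ does not cut $(u',k')$. Since $\phi_{u,k}(u')=0$,
the head $v'=u'+e_{k'}$ also has $\phi_{u,k}(v')=0$. Moreover $\pi(v')<L$, and
no closed wall separates $v'$ from $u$ because $a'$ is unblocked. But $v'$ is
not a seed of $(u,k)$, since $g_a(\pi(v'))=1$. The only condition in
Eq.~\ref{eq:seed} that can fail is the one on the distance. Hence
$\|v'-u\|\ge\rho+1$, and Eq.~\ref{eq:survivors} follows.

Let $X$ be a largest nearly equilateral set of tails of steps in $R$, chosen
without reference to the walls. By Eq.~\ref{eq:survivors} there are never more
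than $|X|$ survivors. If there is at least one, then Lemma~\ref{lem:local}(ii)
shows that each point of $X$ is separated from its tail by at most $T$ closed
walls. So every two points of $X$ are separated by at most $2T$ closed walls.
By Lemma~\ref{lem:walls} this has probability at most $1/|X|$. The expected
number of survivors is therefore at most one.
\end{proof}

\begin{remark}
For comparison with~\cite{aprile}, regard the arcs as the edges of a bipartite
graph on two copies of $\cL$. For a test $g$, the tails with $g=1$ and the
heads with $g=0$ form a stable set, which misses exactly the arcs cut by $g$.
By Eq.~\ref{eq:cover} and the rectangle covering bound~\cite{yannakakis}, every
linear formulation of the stable set polytope of this graph needs at least
$1-\delta$ inequalities per graph edge. For the sets $H$ in the proof of
Theorem~\ref{thm:main} the average degree can be a fixed positive power of the
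number of vertices.
\end{remark}

\section{A Smaller Relaxation for Piecewise Constant Priors}
\label{sec:upper}

The lower bound charges about one inequality to each pair of labels whose
difference is a breakpoint. We now show that this is all one has to pay, up to
terms of lower order in $K$. The idea is to work at full label resolution only
near the breakpoints, and on blocks of labels elsewhere.

\begin{proposition}
\label{prop:upper}
Let $\vartheta$ be piecewise constant with breakpoints $p_1,\dots,p_{K-1}$. On
every grid, Eq.~\ref{eq:lp} has an equivalent admissible reformulation with
\[
  \sum_{k=1}^{K-1}(L-|p_k|)+O(\sqrt KL)
\]
non-negative unknowns and $O(\sqrt KL)$ equations per edge, and with no further
inequalities.
\end{proposition}

\subsection{Building Blocks}

We construct an acyclic network with a source and a sink for each label and
with costs on its connections, such that the cheapest path from source $i$ to
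sink $j$ costs $\vartheta^{j-i}$. For each grid edge $(s,t)$ we then replace
$x_{st}$ by a flow with supplies $x_s$ and demands $x_t$. Routing
$x_{st}^{ij}$ along cheapest paths turns a feasible $x_{st}$ into a flow of
equal cost. Conversely, decomposing a flow into paths gives a feasible $x_{st}$
of no greater cost. So the two programs assign the same minimal cost to all
node variables, and the new one is admissible. It has one non-negative unknown
per connection and one equation per network node.

Let $b=\lceil\sqrt K\rceil$. The network uses two kinds of components.
Connections have cost zero unless a cost is specified.

\paragraph{Fine components.}
Create a node for every non-empty interval $J\subseteq\cL$ with at most $4b$
labels, where the singletons are the sinks. Connect each longer interval to the
two intervals obtained by deleting one of its ends. This takes $O(bL)$ nodes
and connections, which are shared by all fine components.

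Let $I$ be an interval of at most $4b$ differences. The fine component for $I$
with cost $\beta$ connects each source $i$ at cost $\beta$ to the node
$(i+I)\cap\cL$, if this set is non-empty. It joins $i$ to $j$ exactly if
$j-i\in I$. It has at most $L$ connections, and at most $L-|p|+4b$ if
$I\subseteq[p-4b,p+4b]$ for a breakpoint $p$.

\paragraph{Coarse components.}
Group the labels into $L'=\lceil L/b\rceil$ blocks according to
$\lfloor i/b\rfloor$. Each block has an entry node, reached from its sources,
and an exit node, which leads to its sinks. These nodes are shared as well.

The coarse component for an interval $[p,q]$ with cost $\beta$ joins entry $P$
to exit $P'$ at cost $\beta$ exactly if $b(P'-P)\in[p+b,q-b]$. For labels $i$
and $j$ in these blocks we have $|j-i-b(P'-P)|<b$. So the component joins $i$
to $j$ only if $j-i\in[p,q]$, and it does so whenever $j-i\in[p+2b,q-2b]$.

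It can be built from $O(L')$ nodes and connections by the running minimum
scheme of van Herk~\cite{herk} and of Gil and Werman~\cite{gil}. Suppose that
$\nu\ge1$ values of $P'-P$ are allowed, and cut $\ZZ$ into runs of length
$\nu$. The exits to be reached from an entry form a suffix of one run and a
prefix of the next, restricted to the existing blocks. All these suffixes and
prefixes are represented by two chains per run, with two connections per chain
node. Each entry then needs at most two connections of cost $\beta$.

\subsection{One Fine Component per Breakpoint}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Extend the first and the last segment outwards by $4b$ points. No pair of
labels has one of the added differences. Call a segment \emph{long} if it has
at least $4b$ points, so that the first and the last segment are long. For each
long segment add a coarse component with the value of $\vartheta$ on that
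segment. This provides paths of the correct cost for all its differences,
except possibly the first $2b$ and the last $2b$.

Consider two consecutive long segments with $r\ge0$ short segments between
them. We still have to provide for $r+2$ consecutive intervals: the last $2b$
points of the left segment, the $r$ short segments, and the first $2b$ points
of the right segment. Choose one of them on which $\vartheta$ has the largest
value $\beta$. For each of the other $r+1$ intervals add a fine component with
its own value. For the chosen one, enlarge the union of all $r+2$ intervals by
$2b$ points on each side, and add a coarse component with cost $\beta$ for the
enlarged interval. The added points belong to the two long segments, so
$\vartheta\le\beta$ on the whole enlarged interval. This component therefore
creates no path that is too cheap, and it provides paths of the correct cost
for the chosen interval.

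Every path from a source to a sink passes through exactly one component. Hence
the cheapest path from $i$ to $j$ now costs $\vartheta^{j-i}$.

To count the connections, assign each interval to the left of a chosen one to
the breakpoint at its right end, and each interval to the right of a chosen one
to the breakpoint just before it. This matches the fine components with the
breakpoints. So the fine components have at most $\sum_k(L-|p_k|+4b)$
connections in total. There are at most $2K$ coarse components. Together with
the shared parts they have $O(bL+KL')$ nodes and connections. Since $K<2L$, the
terms $Kb$, $bL$ and $KL'$ are all $O(\sqrt KL)$.
\end{proof}

\begin{remark}
The same components help if a piecewise linear prior has only $S$ distinct
slopes. Use one copy of the shared parts for each slope $\alpha$, entered from
source $i$ at cost $-\alpha i$ and left to sink $j$ at cost $\alpha j$. Each
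segment needs at most two fine components and one coarse component. With
$b=\lceil\sqrt{K/S}\rceil$ we obtain size $2KL+O(\sqrt{SK}L)$, which is
asymptotically half of Eq.~\ref{eq:zh} for $S=o(K)$.
\end{remark}

\section{Nonlinear Convex Programs}
\label{sec:convex}

Proximal methods can handle Euclidean norms and other convex terms in a few
arguments directly, and the isotropic programs in~\cite{zach} use such terms.
For the explicit prior of Section~\ref{sec:explicit} we show that they cannot
reduce the order of the size of an admissible relaxation. Let $Q$ be given by
linear equations and by constraints
\begin{equation}
  A_r(w)\in C_r,\qquad r=1,\dots,M,
  \label{eq:blocks}
\end{equation}
where $A_r$ is an affine map to $\RR^{d_r}$ and $C_r$ is an arbitrary convex
set. Convex terms of the objective that do not depend on $\theta$ are included
through their epigraphs.

\begin{proposition}
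For the prior in Proposition~\ref{prop:explicit} and every grid, each
admissible relaxation of the form in Eq.~\ref{eq:blocks} satisfies
\[
  \sum_{r=1}^Md_r^2\ge\Big(1-\frac{n+1}{m}\Big)nL\,|\cE|.
\]
\end{proposition}

\begin{proof}
Use the arcs and tests from the proof of Proposition~\ref{prop:explicit}. For
$\tau=(f,a)\in\cE\times\cA$ write $F_\tau=F_{f,g_a}$ and $w_\tau=w_{f,a}$.
Eq.~\ref{eq:product} and Lemma~\ref{lem:steps} give
\begin{equation}
  F_\tau(w_\tau)=1,\qquad
  F_\tau(w_{\tau'})\,F_{\tau'}(w_\tau)=0\quad\text{for }\tau\ne\tau'.
  \label{eq:fool}
\end{equation}
Let $Z_\tau$ consist of $w_0$ and of all $w_{\tau'}$ with
$F_\tau(w_{\tau'})=0$, and let $\bar w$ be the mean of $Z_\tau$. Then
$A_r(\bar w)$ lies in the relative interior of the convex hull of
$A_r(Z_\tau)$, and this hull is contained in $C_r$. Suppose that $A_r(w_\tau)$
lies in the affine hull of $A_r(Z_\tau)$ for every $r$. Then
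$\bar w-\eta(w_\tau-\bar w)\in Q$ for small $\eta>0$. The value of $F_\tau$ at
this point is $-\eta$, which contradicts Eq.~\ref{eq:nonneg}.

So we can assign to $\tau$ an index $r$ and an affine function $\psi_\tau$ on
$\RR^{d_r}$ that is 0 on $A_r(Z_\tau)$ and 1 at $A_r(w_\tau)$. Fix $r$, and
consider the square matrix $\Psi$ with entries $\psi_\tau(A_r(w_{\tau'}))$,
where $\tau$ and $\tau'$ are assigned to $r$. All these $\psi_\tau$ vanish at
$A_r(w_0)$, so $\Psi$ has rank at most $d_r$. We finish with the rank argument
of~\cite{dhs}. The entrywise product of $\Psi$ and $\Psi^T$ has rank at most
$d_r^2$, and by Eq.~\ref{eq:fool} it is the identity matrix. Thus at most
$d_r^2$ pairs are assigned to $r$, and $\sum_rd_r^2\ge|\cA||\cE|$.
\end{proof}

\section{Conclusion}

If the number of labels is at least a sufficiently large power of the number of
segments, then the $O(KL)$ size of the compact relaxation in~\cite{zach} is
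optimal in the worst case. This holds on every grid, among all linear programs
that are at least as tight as the standard relaxation and in which the unary
potentials enter only the objective. For piecewise constant priors with
$K\to\infty$ and $K=L^{o(1)}$, exactly a factor of four can be saved
asymptotically.

Two questions remain open. For arbitrary slopes we only locate the leading
constant between 1 and 4. Also, the exponent $C$ in Theorem~\ref{thm:main} is
large, and our results do not determine the optimal size when $K$ is close to
$L$.

{\small
\begin{thebibliography}{99}

\bibitem{aprile}
M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia.
\newblock Extension complexity of stable set polytopes of bipartite graphs.
\newblock {\em arXiv:1702.08741}, 2017.

\bibitem{bpz}
G.~Braun, S.~Pokutta, and D.~Zink.
\newblock Inapproximability of combinatorial problems via small LPs and SDPs.
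\newblock In {\em Proc.\ STOC}, 2015.

\bibitem{clrs}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer.
\newblock Approximate constraint satisfaction requires large LP relaxations.
\newblock {\em Journal of the ACM}, 63(4), 2016.

\bibitem{chekuri}
C.~Chekuri, S.~Khanna, J.~Naor, and L.~Zosin.
\newblock A linear programming formulation and approximation algorithms for the
metric labeling problem.
\newblock {\em SIAM Journal on Discrete Mathematics}, 18(3):608--625, 2004.

\bibitem{delsarte}
P.~Delsarte.
\newblock Four fundamental parameters of a code and their combinatorial
significance.
\newblock {\em Information and Control}, 23(5):407--438, 1973.

\bibitem{dhs}
M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger.
\newblock A comparison of two lower-bound methods for communication complexity.
\newblock {\em Theoretical Computer Science}, 168(1):39--51, 1996.

\bibitem{fkpt}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.
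\newblock Combinatorial bounds on nonnegative rank and extended formulations.
\newblock {\em Discrete Mathematics}, 313(1):67--83, 2013.

\bibitem{gil}
J.~Gil and M.~Werman.
\newblock Computing 2-D min, median, and max filters.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence},
15(5):504--507, 1993.

\bibitem{herk}
M.~van Herk.
\newblock A fast algorithm for local minimum and maximum filters on rectangular
and octagonal kernels.
\newblock {\em Pattern Recognition Letters}, 13(7):517--521, 1992.

\bibitem{jukna}
S.~Jukna and I.~Sergeev.
\newblock Complexity of linear Boolean operators.
\newblock {\em Foundations and Trends in Theoretical Computer Science},
9(1):1--123, 2013.

\bibitem{kkn}
M.~Karchmer, E.~Kushilevitz, and N.~Nisan.
\newblock Fractional covers and communication complexity.
\newblock {\em SIAM Journal on Discrete Mathematics}, 8(1):76--92, 1995.

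\bibitem{liu}
M.~Liu.
\newblock Unbounded savings in the extension complexity of Cartesian products.
\newblock {\em arXiv:2611.33631}, 2026.

\bibitem{pelleriti}
N.~Pelleriti and S.~Pokutta.
\newblock A superquadratic lower bound on the extension complexity of the
spanning tree polytope.
\newblock {\em arXiv:2612.14834}, version of December 9, 2026.

\bibitem{wainwright}
M.~J. Wainwright and M.~I. Jordan.
\newblock Graphical models, exponential families, and variational inference.
\newblock {\em Foundations and Trends in Machine Learning}, 1:1--305, 2008.

\bibitem{werner}
T.~Werner.
\newblock A linear programming approach to max-sum problem: A review.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence},
29(7), 2007.

\bibitem{yannakakis}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em Journal of Computer and System Sciences}, 43(3):441--466, 1991.

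\bibitem{zach}
C.~Zach and C.~H\"ane.
\newblock Compact relaxations for MAP inference in pairwise MRFs with piecewise
linear priors.
\newblock {\em arXiv:1308.3101}, 2013.

\end{thebibliography}
}

\end{document}
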